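\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pcl}{\Pi_{\mathrm{cl}}}
\newcommand{\Psym}{\Pi_{\mathrm{sym}}}
\newcommand{\Pun}{\Pi_{\mathrm{un}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The approximation threshold for the expected maximum of two Gaussian linear functions is $n^{1-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of choosing two subsets of $n$ jointly Gaussian random variables so that the larger of the two sums has maximum expectation. Bergman, Cardonha, Imbrogno, and Lozano proved that solving it exactly is NP-hard, even without constraints. Results on the little Grothendieck problem imply hardness of approximation up to the factor $\sqrt{\pi/2}$. We show that the correct factor is nearly linear. Unless 3SAT with $m$ clauses can be solved in randomized time $2^{O(m^{\beta})}$ for every $\beta>1/2$, no polynomial-time algorithm approximates the unconstrained problem within $n^{1-\varepsilon}$ for any $\varepsilon>0$, even if the variables are identically distributed. A simple algorithm attains $O(n/\log n)$, so the exponent is optimal. Assuming only $\mathrm{P}\neq\mathrm{NP}$, we rule out every constant factor. The same bounds hold for any fixed number of functions, for expected improvement, and for the value of a second entry in a contest.
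\end{abstract}

\section{Introduction}
\label{sec:intro}

Take $n$ jointly normal random variables, each with mean $-1$ and variance $1$. Select two subsets and receive the larger of the two sums. One variable, paired with the empty set, earns about $0.083$ in expectation. If the variables are independent, no selection earns more than $1/2$. If they are perfectly correlated, the full set paired with the empty set earns about $0.083\,n$. Correlation alone can therefore move the optimum by a factor of order $n$. This paper shows that, for identically distributed variables, an efficient algorithm cannot even distinguish optima near the bottom of such a range from optima near the top.

The general problem, with arbitrary means and covariances and with linear constraints on the two subsets, was introduced by \citet{bergman2021}. They give an exact cutting-plane method and apply it to daily fantasy sports and machine scheduling. Their Theorem~1 states that the problem is NP-hard even when there are no constraints. It does not address approximation.

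The strongest hardness of approximation that we can extract from the literature comes from the case of zero means. With covariance matrix $\Sigma$, the unconstrained problem then amounts to maximizing $\sqrt{y^T\Sigma y}$ over $y\in\{-1,1\}^n$, the little Grothendieck problem. \citet{nesterov1998} approximates it within $\sqrt{\pi/2}\approx1.253$, and \citet{briet2015} show that every smaller factor is NP-hard. Zero means can thus give nothing more. With negative means, one has to decide whether a given family of vectors has a subfamily with an unusually long sum. \citet{hopkins2019} prove hardness of a question of that kind, the certification of resilience, under the Small-Set Expansion Hypothesis. We do not use that hypothesis.

This paper establishes the following results for the unconstrained problem:
\begin{itemize}
\item No polynomial-time algorithm achieves a factor of $n^{1-\varepsilon}$, provided that for some $\beta>1/2$ there is no randomized $2^{O(m^\beta)}$-time algorithm for 3SAT with $m$ clauses. If there is none for any $\beta<1$, even the factor $n/\exp((\ln n)^{1/2+\varepsilon})$ is impossible (Theorem~\ref{thm:main}).
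\item Approximation within any constant factor is NP-hard (Theorem~\ref{thm:np}). This strengthens the theorem of \citet{bergman2021} with no additional assumption.
\item A factor of $O(n/\log n)$ is attainable in polynomial time (Proposition~\ref{prop:alg}), so the first result is tight up to $n^{o(1)}$.
\end{itemize}

Section~\ref{sec:problem} describes the problem and two applications. Section~\ref{sec:complexity} proves the lower bounds and identifies the earlier ideas on which each proof draws. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Description and Applications}
\label{sec:problem}

The input is a rational vector $\mu$ and a rational positive semidefinite matrix $\Sigma$, which define $Y=(Y_1,\dots,Y_n)\sim\mathcal N(\mu,\Sigma)$. Writing $Z_i(x)=\sum_{j=1}^nY_jx_{i,j}$, the unconstrained problem is
\begin{equation}
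\tag{U}\label{U}
\OPT=\max_{x\in\{0,1\}^{2\times n}}f(x),\qquad f(x)=\E\left[\max\{Z_1(x),Z_2(x)\}\right].
\end{equation}
Since $f(0)=0$, the optimum is nonnegative. An algorithm \emph{approximates \eqref{U} within a factor $r$} if it returns $x$ with $f(x)\ge\OPT/r$; a randomized algorithm must do so with probability at least $2/3$. The formula of \citet{clark1961} evaluates $f(x)$ to any fixed additive accuracy in polynomial time.

For $S\subseteq[n]$, let $\mu(S)$ and $\theta(S)$ be the mean and the standard deviation of $\sum_{j\in S}Y_j$. With $y^+=\max\{y,0\}$, define
\[
\EI(S)=\E\Big[\Big(\sum_{j\in S}Y_j\Big)^+\Big],\qquad \EI^*=\max_{S\subseteq[n]}\EI(S).
\]
The pair $(S,\emptyset)$ has value $\EI(S)$, and $\max\{Z_1,Z_2\}\le Z_1^++Z_2^+$. Hence
\begin{equation}\label{eq:sandwich}
\EI^*\le\OPT\le2\,\EI^*.
\end{equation}

\medskip
\noindent\textbf{Application 1: Expected Improvement}

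The quantity $\EI(S)$ is the expected improvement of $S$ over the empty set under a linear Gaussian model, a standard criterion in Bayesian optimization. For a related class of models on the cube, \citet{wycoff2026} shows that exact maximization of expected improvement is as hard as Max-Cut. The argument for \eqref{eq:sandwich} converts approximate solutions of \eqref{U} into approximate maximizers of $\EI$, and conversely, at the cost of a factor $2$. With $k\geq 2$ linear functions in place of two, the same argument costs a factor $k$.

\medskip
\noindent\textbf{Application 2: The Value of a Second Entry}

Suppose that all means are positive, as the scores in a contest typically are. The best single entry selects every variable and earns $\mu([n])$, so the premium earned by a pair $x$ of entries is $f(x)-\mu([n])$. Since
\[
Z_i(x)=\sum_{j=1}^nY_j+\sum_{j=1}^n(-Y_j)(1-x_{i,j}),
\]
the premium equals the objective of \eqref{U} for the vector $-Y$ at the complement of $x$. Maximizing the premium with positive means is therefore the same problem as \eqref{U} with negative means.

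\section{Computational Complexity}
\label{sec:complexity}

For $\beta\in(0,1)$, consider the following hypothesis.
\begin{quote}
$\mathrm H(\beta)$: no bounded-error randomized algorithm decides 3SAT on formulas with $m$ clauses in time $2^{O(m^\beta)}$.
\end{quote}
We do not assume the Exponential Time Hypothesis, which \citet{manurangsi2026} reports to have been refuted. The running time reported there has the form $2^{m^{1-o(1)}}$ and is consistent with $\mathrm H(\beta)$ for every $\beta<1$. The assertion that $\mathrm H(\beta)$ holds for all $\beta<1$ is the randomized form of the Almost-ETH proposed in that paper. A single $\beta>1/2$ suffices for our main conclusion.

\begin{theorem}\label{thm:main}
Assume $\mathrm H(\beta)$ for some $\beta\in(1/2,1)$. Then, for every $\varepsilon>0$, no randomized polynomial-time algorithm approximates \eqref{U} within $n^{1-\varepsilon}$.

More precisely, let $0<\alpha<1\le\tau<2\alpha\beta$. No randomized algorithm that runs in time $\exp(O((\ln N)^\tau))$ on inputs of length $N$ approximates \eqref{U}, for all large $n$, within
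\[
\frac{n}{\exp((\ln n)^\alpha)}.
\]
This holds even if $\Sigma$ is positive definite and $Y_1,\dots,Y_n$ are identically distributed with mean $-1$.
\end{theorem}

\begin{theorem}\label{thm:np}
For every constant $r\ge1$, it is NP-hard to approximate \eqref{U} within $r$, even if all means are negative.
\end{theorem}

The proofs use some elementary estimates and three known results. Let $\zeta$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. For $\theta,c\ge0$ put $\Psi(\theta,c)=\E[(\theta\zeta-c)^+]$, so that $\EI(S)=\Psi(\theta(S),-\mu(S))$ when $\mu(S)\le0$. For $\theta,c>0$,
\[
\Psi(\theta,c)=\theta\,\phi(c/\theta)-c\,\Phi(-c/\theta),\qquad
\frac{\partial\Psi}{\partial\theta}=\phi(c/\theta).
\]
Thus $\Psi$ is nondecreasing and $1$-Lipschitz in $\theta$, and
\begin{align}
\Psi(\theta,c)&\le\theta\,\phi(c/\theta)\le0.4\,\theta,\label{eq:gauss}\\
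\Psi(\theta,c)&\le\theta^2/(4c),\label{eq:quad}\\
\Psi(\theta,c)&\ge c/13\qquad\text{if }\theta\ge c.\label{eq:low}
\end{align}
Inequality \eqref{eq:quad} follows from $(y-c)^+\le y^2/(4c)$, and \eqref{eq:low} from $\phi(1)-\Phi(-1)>1/13$.

\begin{fact}[\citealp{dinur2007}]\label{fact:pcp}
There are a constant $\varepsilon_0\in(0,1)$ and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas with $m'\le m(\log m)^{O(1)}$ clauses with the following properties. If the input is satisfiable, so is the output. Otherwise, no assignment satisfies more than $(1-\varepsilon_0)m'$ clauses of the output.
\end{fact}

For a tensor $X\in(\R^D)^{\otimes4}$ and a partition $\mathcal P$ of $\{1,2,3,4\}$, let $\|X\|_{\mathcal P}$ be the maximum of $\ip{X}{\bigotimes_{I\in\mathcal P}y_I}$, where each $y_I$ is a unit vector in the tensor product of the factors indexed by $I$. For one block this is the Euclidean norm $\|X\|$. For two blocks it is the operator norm of $X$ arranged as a matrix. Merging blocks cannot decrease $\|X\|_{\mathcal P}$.

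\begin{fact}[\citealp{latala2006}, Theorem~1]\label{fact:chaos}
There is an absolute constant $C_0$ such that, for independent standard Gaussian vectors $g_1,\dots,g_4\in\R^D$, every $X\in(\R^D)^{\otimes4}$, and every $p\ge2$,
\[
\big(\E\,|\ip{X}{g_1\otimes g_2\otimes g_3\otimes g_4}|^p\big)^{1/p}\le C_0\sum_{\mathcal P}p^{|\mathcal P|/2}\|X\|_{\mathcal P}.
\]
\end{fact}

The same bound, with constant $(\pi/2)^2C_0$, holds when the $g_i$ are uniform on $\{-1,1\}^D$. To see this, condition the Gaussian vectors on their signs and apply Jensen's inequality.

\begin{fact}[\citealp{briet2015}]\label{fact:brs}
For every $\varepsilon>0$ there is an integer $R$ for which the following problem is NP-hard. Given a finite set $V$ and a subspace $\mathcal H\subseteq(\R^R)^V$ defined by rational linear equations, distinguish between these cases:
\begin{itemize}
\item Yes: $\mathcal H$ contains a vector $b=(b_v)_{v\in V}$ in which every $b_v$ is a standard basis vector.
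\item No: every $b\in\mathcal H$ with $\frac1{|V|}\sum_v\|b_v\|_2^2\le1$ satisfies $\frac1{|V|}\sum_v\|b_v\|_4\le\varepsilon$.
\end{itemize}
\end{fact}

Fact~\ref{fact:brs} is the real case of the reduction in Section~3.1 of that paper, which follows \citet{guruswami2012}. The yes case is shown in the proof of their Lemma~3.2. The no case is their Lemma~3.3 for the identity map from $\ell_2^R$ to $\ell_4^R$, which meets the hypotheses of their Theorem~3.1 with an arbitrarily small soundness parameter.

\subsection{Nearly Linear Hardness}
\label{sec:main}

We encode a formula as a random vector $a$. If the formula is unsatisfiable, $a$ has light tails in every direction, down to exponentially small probabilities. If it is satisfiable, $a$ has a much heavier tail in one direction. Apart from its diagonal, $\Sigma$ is the Gram matrix of $n$ independent copies of $a$. The optimum then grows linearly with $n$ in the satisfiable case. In the unsatisfiable case it stays below a bound that does not depend on $n$, until $n$ is exponentially large.

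Several ingredients are borrowed. Representing a witness of length $M$ by roughly $\sqrt M$ tensor copies of one vector is an idea of \citet{aaronson2009}. Our three projections are modeled on the consistency and uniformity tests of \citet{chen2010} and on the use of symmetry by \citet{harrow2013}, who derive hardness of tensor norms from such protocols. \citet{barak2012} transfer that hardness to fourth moments of linear forms. Claim~\ref{cl:op} adapts the way in which \citet{manurangsi2026} counts bicliques, after \citet{kovari1954}. Random sampling as a route to polynomial gaps goes back to \citet{berman1992}.

\paragraph{The graph.}
Apply Fact~\ref{fact:pcp} to a formula with $m$ clauses. By repeating the output, we may assume $m'\ge m$. Following \citet{feige1996}, create a vertex for each clause and each satisfying assignment of its variables. Join two vertices if they come from different clauses and agree on shared variables. The clique number is then the largest number of clauses that can be satisfied together. Add isolated vertices until there are $7m'$ vertices, and then add $5m'$ vertices adjacent to all others.

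The resulting graph has a vertex set $V$ of size $M=12m'$, where $m\le M\le m(\log m)^{O(1)}$. Put $\gamma=\varepsilon_0/6<1/2$. If the formula is satisfiable, there is a clique of size $M/2$. Otherwise every clique has size at most $(1-\gamma)M/2$. Throughout, $M$ is assumed to exceed a sufficiently large constant.

\paragraph{The random vector.}
Set
\[
\ell=\lceil\sqrt M\ln M\rceil,\qquad L=4\ell,\qquad D=M^\ell,\qquad d=D^4.
\]
We identify $\R^d$ with $(\R^V)^{\otimes L}$, whose coordinates are indexed by tuples in $V^L$. Grouping the $L$ positions into four blocks of length $\ell$ also identifies $\R^d$ with $(\R^D)^{\otimes4}$.

Let $J$ be the orthogonal projection of $\R^V$ onto the constant vectors. For $I\subseteq[L]$, let $\Pi_I$ be the tensor product that has $J$ at the positions in $I$ and $\Id-J$ elsewhere. The $\Pi_I$ are mutually orthogonal projections that sum to the identity. Define three orthogonal projections of $\R^d$:
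\begin{itemize}
\item $\Pun=\sum_{|I|\ge L/2}\Pi_I$;
\item $\Psym$ averages a tensor over all permutations of the $L$ positions;
\item $\Pcl$ keeps the coordinates of those tuples whose set of entries is a clique, and sets the other coordinates to zero.
\end{itemize}
Both $\Pun$ and $\Pcl$ commute with permutations of the positions, and hence with $\Psym$. Let $\Gamma=\Pcl\Psym\Pun$, and define
\[
a=\Gamma^T(g_1\otimes g_2\otimes g_3\otimes g_4),\qquad g_1,\dots,g_4\text{ independent and uniform on }\{-1,1\}^D.
\]
Since $\Gamma$ has operator norm at most $1$, we always have $\|a\|\le\sqrt d$.

\paragraph{The instance.}
Let $n$ be an integer with $d^4\le n\le e^M$, and let $c=\ell^2/4$. Draw independent copies $a_1,\dots,a_n$ of $a$, and set
\[
\mu_j=-c,\qquad\Sigma_{j,j}=d+1,\qquad\Sigma_{j,j'}=\ip{a_j}{a_{j'}}\quad(j\ne j').
\]
The matrix $\Sigma$ is a Gram matrix plus a diagonal matrix with entries in $[1,d+1]$, so it is positive definite. As $\sqrt{(d+1)|S|}\le|S|+d$, every $S\subseteq[n]$ satisfies
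\begin{equation}\label{eq:theta}
\Big\|\sum_{j\in S}a_j\Big\|\le\theta(S)\le\Big\|\sum_{j\in S}a_j\Big\|+|S|+d.
\end{equation}
The entries of $\Gamma$ are integer multiples of $1/(L!\,M^L)$, and both $2^L$ and $L!$ are at most $d$. The instance can therefore be written down in time polynomial in $n$.

\begin{proposition}\label{prop:gap}
With probability $1-o(1)$ as $M\to\infty$, this instance has $\OPT\ge n/d$ if the formula is satisfiable, and $\OPT\le5d^{3/2}$ if it is not.
\end{proposition}

The unsatisfiable case rests on two claims. In both, the formula is unsatisfiable, $u\in\R^d$ is a unit vector, and $X=\Gamma u$. Then $\|X\|\le1$, the tensor $X$ is symmetric, and $X$ vanishes on tuples whose entries do not form a clique. Fix a partition of $[L]$ into sets $P$ and $P'$, each of size at least $L/4$. View $X$ as a matrix with rows indexed by $V^P$ and columns indexed by $V^{P'}$. Call two sets $A,A'\subseteq V$ \emph{compatible} if every vertex of $A$ is equal or adjacent to every vertex of $A'$.

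\begin{claim}\label{cl:rect}
There is a constant $\kappa\in(0,1]$, depending only on $\gamma$, such that all compatible $A,A'$ satisfy
\[
\sum_{v\in A^P}\ \sum_{v'\in(A')^{P'}}X_{v,v'}^2\le e^{-\kappa\ell}.
\]
\end{claim}

\begin{proof}
The \emph{mass} of a set of tuples is the sum of the squared entries of $X$ over that set. The set $C=A\cap A'$ is a clique, so $|C|\le(1-\gamma)M/2$. Fix $\eta\in(0,1/2)$ so small that $(2e/\eta)^\eta\le e^{\gamma^2/4}$. We treat two kinds of tuples separately.

\emph{Tuples with at most $\eta L$ entries outside $C$.} Let $X'=\Psym\Pun u$. Then $\Pun X'=X'$ and $\|X'\|\le1$, and $|X|\le|X'|$ entrywise. Put $\lambda=(1+\gamma)/(1-\gamma)>1$. In the positive semidefinite order,
\[
\Pun\preceq\lambda^{-L/2}\sum_{I\subseteq[L]}\lambda^{|I|}\Pi_I=\lambda^{-L/2}\big(\Id+(\lambda-1)J\big)^{\otimes L}.
\]
The matrix $\Id+(\lambda-1)J$ has norm $\lambda$. Its principal submatrix on $C$ has norm at most $1+(\lambda-1)|C|/M\le1+\gamma$. For $I\subseteq[L]$, let $\Delta_I$ be the coordinate projection onto the tuples whose entries at all positions outside $I$ lie in $C$. Then
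\begin{align*}
\|\Delta_IX\|^2\le\|\Delta_I\Pun X'\|^2\le\|\Delta_I\Pun\Delta_I\|_{\mathrm{op}}
&\le\lambda^{-L/2}(1+\gamma)^{L-|I|}\lambda^{|I|}\\
&=(1-\gamma^2)^{L/2}(1-\gamma)^{-|I|}\le e^{-\gamma^2L/2}\,2^{|I|}.
\end{align*}
There are at most $(e/\eta)^{\eta L}$ sets $I$ with $|I|\le\eta L$. By the choice of $\eta$, the tuples of the first kind have mass at most $e^{-\gamma^2L/4}$.

\emph{Tuples with more than $\eta L$ entries outside $C$.} Partition these tuples into orbits under permutations of the positions, and consider an orbit that meets $A^P\times(A')^{P'}$. All entries of its tuples lie in $A\cup A'$. Hence more than $\eta L/2$ entries lie in $A\setminus A'$, or more than $\eta L/2$ lie in $A'\setminus A$. The two cases are symmetric, so assume the first.

A tuple of this orbit can belong to $A^P\times(A')^{P'}$ only if all its entries from $A\setminus A'$ occupy positions in $P$. In a uniformly random tuple of the orbit, those positions form a uniformly random subset of $[L]$ of a fixed size greater than $\eta L/2$. Since $|P|\le3L/4$, this subset lies in $P$ with probability at most $(3/4)^{\eta L/2}$. The tensor $X$ is constant on orbits and has total mass at most $1$. Therefore the tuples of the second kind in $A^P\times(A')^{P'}$ have mass at most $(3/4)^{\eta L/2}$.

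The sum of the two bounds is at most $e^{-\kappa\ell}$ for a suitable $\kappa$ and all large $\ell$.
\end{proof}

\begin{claim}\label{cl:op}
The matrix $X$ has operator norm at most $M^{-2}$.
\end{claim}

\begin{proof}
Let $s$ be the operator norm, and assume $s>0$. Choose unit vectors $\psi,\psi'$ with $s=\sum_{v,v'}X_{v,v'}\psi_v\psi'_{v'}$. The squares $p(v)=\psi_v^2$ and $p'(v')=(\psi'_{v'})^2$ are probability distributions on rows and on columns. Put $w=s^2/4$ and
\[
F=\{(v,v'):X_{v,v'}^2\ge w\,p(v)p'(v')>0\}.
\]
A pair outside $F$ contributes at most $(s/2)\,p(v)p'(v')$ to the sum that defines $s$. The pairs in $F$ thus contribute at least $s/2$. By the Cauchy--Schwarz inequality and $\|X\|\le1$, it follows that $(p\times p')(F)\ge w$.

Let $t=\lceil4M/(\kappa\ell)\rceil$. Draw rows $v_1,\dots,v_t$ from $p$ and columns $v'_1,\dots,v'_t$ from $p'$, all independently. Let $\mathcal B$ be the event that all $t^2$ pairs $(v_i,v'_{i'})$ lie in $F$. Two applications of Jensen's inequality give
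\[
\Pr[\mathcal B]=\E_{v_1,\dots,v_t}\Big[\Pr_{v'}[(v_i,v')\in F\text{ for all }i]^t\Big]
\ge\Big(\E_{v'}\big[\Pr_v[(v,v')\in F]^t\big]\Big)^t\ge w^{t^2}.
\]

Suppose that $\mathcal B$ occurs. Let $A$ be the set of vertices in the sampled rows, and $A'$ the set of vertices in the sampled columns. These sets are compatible, because every $X_{v_i,v'_{i'}}$ is nonzero. For any fixed compatible pair, the definition of $F$ and Claim~\ref{cl:rect} give
\[
(p\times p')\big(F\cap(A^P\times(A')^{P'})\big)\le e^{-\kappa\ell}/w.
\]
The $t$ pairs $(v_i,v'_i)$ are independent, and there are at most $4^M$ choices of $(A,A')$. Hence
\[
w^{t^2}\le\Pr[\mathcal B]\le4^M\big(e^{-\kappa\ell}/w\big)^t,
\qquad\text{so that}\qquad
w^{t+1}\le4^{M/t}e^{-\kappa\ell}\le e^{-\kappa\ell/2}.
\]
Since $\kappa\ell\le M$, we have $t+1\le6M/(\kappa\ell)$. For large $M$ we conclude that
\[
s=2\sqrt w\le2\exp\Big(-\frac{\kappa^2\ell^2}{24M}\Big)\le2\exp\Big(-\frac{\kappa^2\ln^2M}{24}\Big)\le M^{-2}.\qedhere
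\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
\emph{Unsatisfiable case.} Let $u$ be a unit vector and $X=\Gamma u$, so that $\ip au=\ip{X}{g_1\otimes\dots\otimes g_4}$. By Claim~\ref{cl:op} and merging of blocks, $\|X\|_{\mathcal P}\le M^{-2}$ for each of the $14$ partitions of $\{1,2,3,4\}$ with more than one block. Fact~\ref{fact:chaos}, in its version for signs and with $p=M$, gives
\[
\big(\E|\ip au|^M\big)^{1/M}\le(\pi/2)^2C_0(\sqrt M+14).
\]
By Markov's inequality there is an absolute constant $C_1\ge1$ such that, with $h=C_1\sqrt M$,
\begin{equation}\label{eq:tail}
\Pr[\ip au>h]\le e^{-M}\qquad\text{for every unit vector }u.
\end{equation}

Fix a $1/2$-net $\mathcal U$ of the unit sphere of $\R^d$ with $|\mathcal U|\le5^d$. Every $y\in\R^d$ satisfies $\|y\|\le2\max_{u\in\mathcal U}\ip yu$. For a fixed $u$, by \eqref{eq:tail} and $n\le e^M$, the probability that $\ip{a_j}u>h$ for at least $d$ indices $j$ is at most $\binom nde^{-Md}\le1/d!$. With probability at least $1-5^d/d!=1-o(1)$, this happens for no $u\in\mathcal U$. In that event, $\|a_j\|\le\sqrt d$ implies $\sum_{j\in S}\ip{a_j}u\le h|S|+d^{3/2}$ for all $S\subseteq[n]$ and $u\in\mathcal U$. By \eqref{eq:theta},
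\[
\theta(S)\le3\big(h|S|+d^{3/2}\big)\qquad\text{for all }S\subseteq[n].
\]

If $h|S|\le d^{3/2}$, then $\theta(S)\le6d^{3/2}$, and \eqref{eq:gauss} gives $\EI(S)\le2.4\,d^{3/2}$. Otherwise $\theta(S)\le6h|S|$. Since $c\ge M\ln^2M/4$, we have $c/(6h)\ge2\sqrt M$ for large $M$, and \eqref{eq:gauss} gives
\[
\EI(S)\le\Psi(6h|S|,c|S|)\le6hn\,\phi(2\sqrt M)\le6h\,e^{M}e^{-2M}\le1.
\]
Now \eqref{eq:sandwich} yields $\OPT\le5d^{3/2}$.

\emph{Satisfiable case.} Let $\chi\in\R^V$ be the indicator vector of a clique of size $M/2$, scaled to unit length. Put $\psi=\chi^{\otimes\ell}\in\R^D$ and $u=\psi^{\otimes4}$. Both $\Pcl$ and $\Psym$ fix $u$. Moreover, $\ip\chi{J\chi}=1/2$, so $\ip u{\Pi_Iu}=2^{-L}$ for every $I$. Therefore
\[
\ip u{\Gamma u}=\ip u{\Pun u}\ge1/2.
\]

Let $\mathcal E$ be the event that $\ip{g_i}\psi\ge\sqrt\ell$ for $i=1,\dots,4$. Each $\ip{g_i}\psi$ is a normalized sum of $(M/2)^\ell$ independent signs. By the Berry--Esseen theorem, for large $M$,
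\[
\Pr[\ip{g_i}\psi\ge\sqrt\ell\,]\ge\Phi(-\sqrt\ell)-(M/2)^{-\ell/2}\ge e^{-\ell}.
\]
Hence $\rho:=\Pr[\mathcal E]\ge e^{-4\ell}\ge1/d$.

Conditionally on $\mathcal E$, the four vectors $g_i$ remain independent and identically distributed. The coordinates of $g_i$ in the support of $\psi$ are exchangeable, and its other coordinates have mean zero. Thus $\E[g_i\mid\mathcal E]=q\psi$, where $q=\E[\ip{g_i}\psi\mid\mathcal E]\ge\sqrt\ell$, and
\[
\E[\ip au\mid\mathcal E]=q^4\ip u{\Gamma u}\ge\ell^2/2=2c.
\]

Let $S$ be the set of indices $j$ for which $\mathcal E$ occurred in the draw of $a_j$. The variables $W_j=\mathbf 1_{j\in S}(\ip{a_j}u-c)$ are independent, with $\E W_j\ge\rho c\ge1/d$ and $|W_j|\le2\sqrt d$. Chebyshev's inequality gives
\[
\Pr\Big[\sum_jW_j<0\Big]\le\frac{4d^3}n,\qquad
\Pr\Big[|S|<\frac{\rho n}2\Big]\le\frac{4d}n.
\]
Both bounds are $o(1)$ because $n\ge d^4$. Outside these two events, $|S|\ge n/(2d)$ and, by \eqref{eq:theta}, $\theta(S)\ge\sum_{j\in S}\ip{a_j}u\ge c|S|$. Then \eqref{eq:sandwich} and \eqref{eq:low} give $\OPT\ge c|S|/13\ge n/d$.
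\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an algorithm as in the second paragraph of the theorem exists. Choose a rational $\omega$ with $1/(2\alpha)<\omega<\beta/\tau$, and note that $1/2<\omega<1$. Given a formula with $m$ clauses, let $n=2^{\lceil m^\omega\rceil}$. We have $\ln d=4\ell\ln M\le\sqrt m\,(\log m)^{O(1)}$ and $\alpha\omega>1/2$. For large $m$, therefore,
\[
d^4\le n\le e^M\qquad\text{and}\qquad\exp((\ln n)^\alpha)\ge d^3.
\]

Build the instance above. Its variables are identically distributed, and dividing them by $c$ makes their mean $-1$ without affecting approximation factors. Run the algorithm on the rescaled instance, and let $x$ be its output. We measure $f(x)$ in the original scale.

If the formula is satisfiable, then $f(x)\ge(n/d)/(n/d^3)=d^2$ with probability at least $2/3-o(1)$. If it is not, then $f(x)\le5d^{3/2}$ with probability $1-o(1)$. Evaluating $f(x)$ within an additive error of $1$ separates the two cases, and a constant number of repetitions gives bounded error. The instance has length $n^{O(1)}$ and $\tau\ge1$, so the total time is $\exp(O((\ln n)^\tau))\le2^{O(m^\beta)}$. This contradicts $\mathrm H(\beta)$.

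For the first paragraph of the theorem, take $\tau=1$ and any $\alpha\in(1/(2\beta),1)$. Then $n^{1-\varepsilon}\le n/\exp((\ln n)^\alpha)$ for large $n$.
\end{proof}

\subsection{NP-Hardness of Every Constant Factor}
\label{sec:np}

We combine Fact~\ref{fact:brs} with sparse random sign vectors drawn at $K$ different densities. A single coordinate of such a vector has magnitude $0$ or $1$ at every density. A well-spread linear combination of the coordinates has a different typical magnitude at each density, so no single set captures much of its second moment. This kind of loss between a vector and its level sets is familiar from spectral graph theory \citep{bilu2006}.

Fix positive integers $K$ and $R$. For $s=1,\dots,K$, let $\nu_s$ be the distribution on $\{-1,0,1\}^R$ whose coordinates are independent and take each of the values $1$ and $-1$ with probability $4^{-s}/2$. Define the measure $\nu=\sum_{s=1}^K4^s\nu_s$.

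\begin{claim}\label{cl:scales}
For all $z\in\R^R$ and $F\subseteq\{-1,0,1\}^R$,
\[
\sum_{\xi\in F}\nu(\xi)\ip\xi z\le8\|z\|_2\sqrt{\nu(F)}+4^{K+1}\|z\|_4.
\]
\end{claim}

\begin{proof}
Expanding the fourth power gives $\E_{\nu_s}\ip\xi z^4\le3\cdot4^{-2s}\|z\|_2^4+\|z\|_4^4$. By H\"older's inequality, the left-hand side of the claim is at most
\[
\sum_{s=1}^K4^s\nu_s(F)^{3/4}\big(3^{1/4}2^{-s}\|z\|_2+\|z\|_4\big)
\le3^{1/4}\|z\|_2\sum_{s=1}^K2^s\nu_s(F)^{3/4}+4^{K+1}\|z\|_4.
\]
Put $y=\sqrt{\nu(F)}$. Then $\nu_s(F)\le\min\{1,(y/2^s)^2\}$, so
\[
\sum_{s=1}^K2^s\nu_s(F)^{3/4}\le\sum_{s:\,2^s\le y}2^s+y\sum_{s:\,2^s>y}(y/2^s)^{1/2}\le2y+\frac y{1-2^{-1/2}}\le6y.
\]
The claim follows because $6\cdot3^{1/4}<8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Take an instance $(V,\mathcal H)$ of the problem in Fact~\ref{fact:brs} with $\varepsilon=4^{-K-1}$ and the corresponding $R$. Give $\mathcal H$ the inner product $\ip b{b'}_V=\frac1{|V|}\sum_v\ip{b_v}{b'_v}$.

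Create one variable for each pair $j=(v,\xi)\in V\times\{-1,0,1\}^R$, and let $w_j=\nu(\xi)/|V|>0$. Let $a_j$ be the orthogonal projection onto $\mathcal H$ of the vector that equals $\nu(\xi)\xi$ in block $v$ and is zero elsewhere. Then $\ip{a_j}b_V=w_j\ip\xi{b_v}$ for every $b\in\mathcal H$. Set
\[
\mu_j=-w_j,\qquad\Sigma_{j,j'}=\ip{a_j}{a_{j'}}_V.
\]
These data are rational and computable in polynomial time, since $K$ and $R$ are constants. Write $w(S)=\sum_{j\in S}w_j$. For every set $S$ of variables, $\EI(S)=\Psi(\theta(S),w(S))$ and
\begin{equation}\label{eq:dual}
\theta(S)=\max\Big\{\sum_{j=(v,\xi)\in S}w_j\ip\xi{b_v}\ :\ b\in\mathcal H,\ \ip bb_V\le1\Big\}.
\end{equation}

In the yes case, let $b\in\mathcal H$ consist of standard basis vectors, so that $\ip bb_V=1$. Let $S=\{(v,\xi):\ip\xi{b_v}=1\}$. For each coordinate $i$ we have $\nu(\{\xi:\xi_i=1\})=K/2$, so $w(S)=K/2$. By \eqref{eq:dual}, $\theta(S)\ge w(S)$. Hence \eqref{eq:sandwich} and \eqref{eq:low} give $\OPT\ge K/26$.

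In the no case, let $S$ be any nonempty set, and put $F_v=\{\xi:(v,\xi)\in S\}$. For each $b$ that is feasible in \eqref{eq:dual}, Claim~\ref{cl:scales} and the Cauchy--Schwarz inequality give
\[
\sum_{j=(v,\xi)\in S}w_j\ip\xi{b_v}\le\frac8{|V|}\sum_v\|b_v\|_2\sqrt{\nu(F_v)}+\frac{4^{K+1}}{|V|}\sum_v\|b_v\|_4\le8\sqrt{w(S)}+1.
\]
Since $\Psi$ is nondecreasing and $1$-Lipschitz in its first argument, \eqref{eq:quad} yields
\[
\EI(S)\le\Psi\big(8\sqrt{w(S)},w(S)\big)+1\le17.
\]
Thus $\OPT\le34$ by \eqref{eq:sandwich}.

Choose $K\ge1040\,r$. An approximation within $r$ then has value at least $40$ in the yes case and at most $34$ in the no case, so it decides the problem in Fact~\ref{fact:brs}.
\end{proof}

\section{Approximation Algorithm}
\label{sec:alg}

The function $\EI$ is subadditive on disjoint sets, because $(y+y')^+\le y^++(y')^+$. For identically distributed variables, the pair $(\{1\},\emptyset)$ is therefore within a factor $2n$ of optimal. By Theorem~\ref{thm:main}, reading the covariance matrix improves this guarantee by at most $n^{o(1)}$. For general instances, a standard partitioning argument \citep[see][]{halldorsson2000} gives the following bound.

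\begin{proposition}\label{prop:alg}
Problem \eqref{U} can be approximated within $O(n/\log n)$ in deterministic polynomial time.
\end{proposition}

\begin{proof}
Partition $[n]$ into $O(n/\log n)$ blocks of size at most $\lceil\log_2n\rceil$, and list all subsets of each block. There are $O(n^2)$ listed sets. By subadditivity, one of them has $\EI(S)\ge\EI^*/O(n/\log n)$. By \eqref{eq:sandwich}, it suffices to find a listed set $S$ that maximizes $\EI$ up to a constant factor and to return $(S,\emptyset)$.

The values $\EI(S)$ can be extremely small, so we compare their logarithms. If $\theta(S)=0$, then $\EI(S)=\mu(S)^+$. Otherwise, with $z=|\mu(S)|/\theta(S)$,
\[
\EI(S)=\mu(S)^++\theta(S)\,\phi(z)\int_0^\infty y\,e^{-zy-y^2/2}\,dy.
\]
The integral is at most $\min\{1,z^{-2}\}$. Restricting it to $y\le1/(1+z)$ shows that it is at least $e^{-3/2}/(2(1+z)^2)$. It is thus within constant factors of $1/(1+z^2)$. The numbers $z^2$, $\theta(S)^2$, and $\mu(S)$ are rational. In polynomial time we can therefore either detect that $\EI(S)=0$ or compute $\ln\EI(S)$ up to an additive constant.
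\end{proof}

The conversions in Section~\ref{sec:problem} lose only constant factors. These are absorbed by changing $r$ in Theorem~\ref{thm:np} and by slightly decreasing $\alpha$ in Theorem~\ref{thm:main}. Since all our hard instances have negative means, we obtain the following.

\begin{corollary}
The approximation bounds of Theorems~\ref{thm:main} and~\ref{thm:np} and of Proposition~\ref{prop:alg} also hold for maximizing each of the following without constraints: the expected maximum of any fixed number $k\ge2$ of linear functions, the expected improvement $\EI(S)$, and the premium of a second entry when all means are positive.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Maximizing the expected maximum of two Gaussian sums without constraints, shown to be NP-hard by \citet{bergman2021}, is NP-hard to approximate within any constant. If $\mathrm H(\beta)$ holds for some $\beta>1/2$, the best polynomial-time factor is $n^{1-o(1)}$, even when the variables differ only in their correlations. If it holds for all $\beta<1$, then a factor of $n^{1-\varepsilon}$ cannot be reached in time $\exp((\ln N)^{\tau})$ for any $\tau<2$.

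The nearly linear bound uses a randomized reduction and a hypothesis stronger than $\mathrm P\ne\mathrm{NP}$. We do not know whether it follows from $\mathrm P\ne\mathrm{NP}$ alone. It also remains to determine the lower-order term: our algorithm improves on the factor $n$ by order $\log n$, while the lower bound leaves room for an improvement by $\exp((\ln n)^{1/2+o(1)})$.

\end{document}
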